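# Beyond local guarantees: Global nonlinear moment matching on quadratic manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padhi and Gugercin showed that projecting a linear system onto the quadratic center manifold of an $r$-dimensional signal generator matches its nonlinear moment near the origin. Their theorem does not ensure that the reduced model ever reaches this steady state. We prove a global version for stable linear systems and observable sinusoidal generators in which no frequency is the sum of two frequencies. On the same manifold, and with the same order $r$, we construct a closed-form reduced model that forgets its initial state under every bounded input. Under generator inputs of any amplitude, it converges exponentially to the full state from every initial condition. Under a Krylov rank condition, the model is a Petrov–Galerkin projection with a state-dependent test basis. Moreover, every model of Padhi and Gugercin with a Hurwitz linearization can be made globally convergent without changing it near the origin. For controllable single-input systems, the frequency condition is necessary if all quadratic generator weights are to be allowed. For single-input generators with a nondegenerate quadratic part, our convergence rate has the optimal order in the amplitude.

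**Keywords:** Quadratic manifolds; Model order reduction; Nonlinear moment matching; Convergent systems; Petrov–Galerkin projection

## 1. Introduction

Model order reduction replaces a large full-order model (FOM) by a small reduced-order model (ROM) with a similar response. Classical methods confine the state to a linear subspace [2], which must be large when the dynamics are dominated by transport. Quadratic manifolds describe more states with the same number of coordinates [5, 12]. However, the resulting ROM is nonlinear even when the FOM is linear. It may have a singular mass matrix, spurious equilibria, or unbounded solutions.

Nonlinear moment matching, introduced by Astolfi [4], asks that the two models share their steady-state response to a signal generator. Its relation to nonlinear Petrov–Galerkin projection is studied in [9]. Padhi and Gugercin [1] observed that a linear generator with a quadratic output gives a linear FOM an exactly quadratic center manifold. Their main result [1, Thm. 4.5] states that projection onto this manifold with a constant test basis matches the moment near the origin. The theorem concerns invariance and not attraction: a ROM started off its invariant manifold need not approach it.

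Existing stability results do not close this gap. A stable linearization gives attraction only for small signals and small initial errors [4, 10], and the recent uniqueness theory in [16] is also local. In [18], moments are defined globally and convergence is preserved for Lur'e systems by reducing their linear block. State-dependent test bases appear in [8], and they are used in [13] to preserve port-Hamiltonian structure.

The closest ideas come from observer design, since a ROM that reaches its steady state is an observer for the generator. Linear systems with quadratic outputs can be observed by adding up to $r(r+1)/2$ states [6]. Kazantzis–Kravaris–Luenberger (KKL) observers [3, 14] map the state into a stable filter, and $2r+1$ filter states per output suffice under a distinguishability condition [7]. Nonlinear contracting filters are treated on compact sets in [15], searched for by convex optimization in [19], and learned with a prescribed local gain in [11]. We adopt the idea of a contracting filter. Our task is to find one with only $r$ states, related to the generator by a diffeomorphism of all of $\mathbb R^r$.

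For a stable linear FOM and an observable sinusoidal generator, our contributions are as follows.

- If no generator frequency is the sum of two generator frequencies, Theorem 4.5 gives a closed-form ROM of order $r$ on the manifold of [1]. It matches the moment on all of $\mathbb R^r$ and is convergent for all bounded inputs. At amplitude $R$ it tracks the FOM at an exponential rate of order $1/(1+R)$. Under a rank condition it is a projection of the FOM.
- Under the same frequency condition, Theorem 4.7 extends every ROM of [1] with a Hurwitz linearization from a neighborhood of the origin to a globally convergent ROM.
- Section 5 establishes three limits for single-input systems. For controllable systems, the frequency condition is necessary for $r$ states to suffice for all quadratic weights. Constant test bases fail when $r=2$ and the quadratic part of the generator is positive definite. The order $1/R$ of the rate is optimal when the quadratic part is nondegenerate.

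Section 2 fixes the setting, and Section 3 defines the reduced system. Section 4 contains the construction and its guarantees, and Section 5 shows in what sense they are sharp. Section 6 works out an example.

## 2. Background

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\sigma(X)$ for the spectrum, and $\operatorname{sym}X=(X+X^\top)/2$. As in [1], $\xi^{(2)}=\xi\otimes\xi$ and $S\oplus S=S\otimes I+I\otimes S$. The Jacobian of a map $K$ is $DK$. Inputs are piecewise continuous.

### 2.2. The quadratic center manifold

The FOM and the signal generator are
$$
\dot x=Ax+Bu,\quad y=Cx,\qquad\qquad \dot\omega=S\omega,\quad u=\ell(\omega)=L_1\omega+L_2\omega^{(2)},
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\omega\in\mathbb R^r$. Each result says which of the following assumptions it uses.

- **(A1)** $A$ is Hurwitz, $S$ is skew-symmetric and nonsingular, and $(L_1,S)$ is observable.
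- **(A2)** $\sigma(S)\cap\sigma(S\oplus S)=\emptyset$.
- **(A3)** $[B,AB,\dots,A^\nu B]$ has full column rank, where $\nu$ is the number of points in $\sigma(S)\cup\sigma(S\oplus S)$.

Any $S$ with bounded flow in both time directions is skew-symmetric in suitable coordinates. If $\sigma(S)=\{\pm i\mu_j\}$ with $\mu_j>0$, then (A2) says that $\mu_j+\mu_k\ne\mu_l$ for all $j,k,l$, including $j=k$. This is an open and dense condition on the frequencies. Assumption (A3) serves only to interpret our ROMs as projections. For $m=1$ it holds if $(A,B)$ is controllable and $n>r^2/2+r+1$.

Let $V_1,V_2$ solve $V_1S-AV_1=BL_1$ and $V_2(S\oplus S)-AV_2=BL_2$. Then $\Phi(\omega)=V_1\omega+V_2\omega^{(2)}$ satisfies the invariance equation
$$
D\Phi(\omega)S\omega=A\Phi(\omega)+B\ell(\omega),\qquad \omega\in\mathbb R^r, \tag{1}
$$
and the nonlinear moment is $C\Phi$ [1, Thm. 4.1]. Under a generator input,
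$$
x(t)-\Phi(\omega(t))=e^{At}\big(x(0)-\Phi(\omega(0))\big). \tag{2}
$$

### 2.3. Global moment matching

**Definition 2.1.** Consider a model $\dot\xi=\hat f(\xi,u)$ on $\mathbb R^{\hat r}$, with $\hat f\in C^1$, decoder $\Psi:\mathbb R^{\hat r}\to\mathbb R^n$ and output $C\Psi(\xi)$.

- The model is *convergent* if, for each bounded input on $[0,\infty)$, all solutions exist and are bounded, and the difference of any two tends to zero.
- A continuous map $\pi_r:\mathbb R^r\to\mathbb R^{\hat r}$ is *invariant* if $\pi_r(\omega(t))$ is a solution for $u=\ell(\omega(t))$, for every generator trajectory.
- The model achieves *global moment matching* if it is convergent and has an invariant map with $\Psi\circ\pi_r=\Phi$ on $\mathbb R^r$.

The first property is a forward-time form of Demidovich's convergence [17]. The identity $\Psi\circ\pi_r=\Phi$ is the conclusion of [1, Thm. 4.5], now required everywhere. It implies that the moments are equal.

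## 3. Defining the reduced system

We keep the approximation $x\approx\Phi(\xi)$. By (1), its residual is
$$
D\Phi(\xi)\dot\xi-A\Phi(\xi)-Bu=D\Phi(\xi)(\dot\xi-S\xi)-B\big(u-\ell(\xi)\big).
$$
Suppose that a test basis $W(\xi)\in\mathbb R^{n\times r}$ satisfies
$$
W(\xi)^\top[D\Phi(\xi),\,B]=[DT(\xi),\,G] \tag{3}
$$
for a smooth map $T:\mathbb R^r\to\mathbb R^r$ and a matrix $G\in\mathbb R^{r\times m}$. The Petrov–Galerkin condition then gives
$$
DT(\xi)\,(\dot\xi-S\xi)=G\big(u-\ell(\xi)\big),\qquad y_r=C\Phi(\xi). \tag{4}
$$
Where the mass matrix $DT$ is invertible, (4) belongs to Astolfi's family [4], with gain $DT^{-1}G$.

For a constant $W$ with $W^\top V_1$ invertible, put $[E_r,B_r]=(W^\top V_1)^{-1}W^\top[V_2,B]$. The ROM of [1] is (4) with
$$
T(\xi)=\xi+E_r\xi^{(2)},\qquad G=B_r, \tag{5}
$$
and its linearization has state matrix $A_r=S-B_rL_1$. The hypothesis $\sigma(A_r)\cap\sigma(S)=\emptyset$ in [1] therefore already implies the observability in (A1).

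We treat $(T,G)$ as the design variable. The next lemma shows that every choice comes from a projection. Let $q_\eta$ denote the component of $q\in\mathbb R^{r^2}$ in the eigenspace of $S\oplus S$ for the eigenvalue $\eta$.

**Lemma 3.1.** *Assume (A1)–(A3). If $V_1p+V_2q+Bv=0$, then $p=0$, $v=0$, and $L_2q_\eta=0$ for all $\eta$. Consequently $U(\xi)=[D\Phi(\xi),B]$ has full column rank for all $\xi$. For every $(T,G)$ and every constant $W_0$, the smooth test basis*
$$
W^\top=W_0^\top+\big([DT,G]-W_0^\top U\big)(U^\top U)^{-1}U^\top \tag{6}
$$
*satisfies (3).*

*Proof.* Let $p_\lambda$ be the components of $p$ in the eigenspaces of $S$. The Sylvester equations give
$$
Bv+\sum_\lambda(\lambda I-A)^{-1}BL_1p_\lambda+\sum_\eta(\eta I-A)^{-1}BL_2q_\eta=0 .
$$
Let $\chi$ be the monic polynomial of degree $\nu$ that vanishes on $\sigma(S)\cup\sigma(S\oplus S)$. Multiplying by $\chi(A)$ gives $\sum_{j=0}^\nu A^jBc_j=0$, where
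$$
\sum_{j=0}^\nu c_js^j=\chi(s)\Big(v+\sum_\lambda\frac{L_1p_\lambda}{\lambda-s}+\sum_\eta\frac{L_2q_\eta}{\eta-s}\Big).
$$
By (A3), all $c_j$ vanish. The poles are distinct by (A2), so $v$, $L_1p_\lambda$ and $L_2q_\eta$ vanish. Observability gives $p_\lambda=0$. The rank statement follows from $D\Phi(\xi)p=V_1p+V_2(\xi\otimes p+p\otimes\xi)$. Multiplying (6) by $U$ gives (3). ∎

## 4. Constructing a globally convergent interpolatory ROM

We first give a criterion for global moment matching. We then show how to meet it by adding a radial term to $T$. This term commutes with the generator flow, so it can dominate the quadratic terms without disturbing the invariance equation. The two steps combine into the main result, Theorem 4.5.

### 4.1. Dissipative pairs

This subsection uses only that $S$ is skew-symmetric and $\ell$ is smooth. Define
$$
\mathcal LK(\xi)=DK(\xi)S\xi-SK(\xi),\qquad F(\xi)=DT(\xi)S\xi-G\ell(\xi).
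$$
The state equation in (4) then reads $\frac{d}{dt}T(\xi)=F(\xi)+Gu$.

**Definition 4.1.** The pair $(T,G)$ is *dissipative* if $T$ is a smooth diffeomorphism of $\mathbb R^r$ and

- **(D1)** $\langle DT(\xi)v,DF(\xi)v\rangle<0$ for all $\xi$ and all $v\ne0$;
- **(D2)** $\langle T(\xi),F(\xi)\rangle/|T(\xi)|\to-\infty$ as $|\xi|\to\infty$.

The following lemma is Demidovich's argument [17] in the coordinates $z=T(\xi)$.

**Lemma 4.2.** *For a dissipative pair, (4) achieves global moment matching, and the identity is its only invariant map. Given bounds on the initial states and the inputs, there is $\gamma>0$ such that solutions $\xi,\xi'$ with inputs $u,u'$ satisfy*
$$
|T(\xi(t))-T(\xi'(t))|\le e^{-\gamma t}|T(\xi(0))-T(\xi'(0))|+\frac{\|G\|}{\gamma}\sup_{s\le t}|u(s)-u'(s)|. \tag{7}
$$

*Proof.* We have $\dot z=f(z)+Gu$ with $f=F\circ T^{-1}$. By (D2), every sufficiently large closed ball centered at $z=0$ is forward invariant. By (D1) and compactness, $\operatorname{sym}Df\preceq-\gamma I$ on such a ball, for some $\gamma>0$. The ball is convex, so $\langle z-z',f(z)-f(z')\rangle\le-\gamma|z-z'|^2$ there. This gives (7). Since $T^{-1}$ is Lipschitz on the ball, the model is convergent.

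The function $\xi=\omega$ solves (4) for $u=\ell(\omega)$, so the identity is invariant. Let $\pi_r$ be any invariant map. Since $S$ is skew-symmetric, there are $t_j\to\infty$ with $e^{St_j}\to I$. Convergence gives $\pi_r(e^{St_j}\omega)-e^{St_j}\omega\to0$, and hence $\pi_r(\omega)=\omega$. ∎

A *radial weight* is a function $\phi(\xi)=\psi(|\xi|^2)$ with $\psi$ smooth, positive and nondecreasing. Every continuous function on $\mathbb R^r$ is bounded above by a radial weight. Given $\phi$, we write
$$
T_0(\xi)=\phi(\xi)\,\xi,\qquad d(\xi,\xi')=|T_0(\xi)-T_0(\xi')|.
$$

**Lemma 4.3.** *Let $K:\mathbb R^r\to\mathbb R^r$ be smooth with $K(0)=0$, and let $\phi\ge2\|DK\|$ be a radial weight. Then $\mathcal LT_0=0$, and $T=T_0+K$ is a diffeomorphism of $\mathbb R^r$ satisfying*
$$
\operatorname{sym}DT\succeq\tfrac12\phi I,\qquad \tfrac12d(\xi,\xi')\le|T(\xi)-T(\xi')|\le\tfrac32d(\xi,\xi'),\qquad \langle T(\xi),\xi\rangle\ge\tfrac13|T(\xi)||\xi|. \tag{8}
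$$

*Proof.* We have $DT_0=\phi I+2\psi'\xi\xi^\top\succeq\phi I$. This gives the first inequality. It also gives $\mathcal LT_0=0$, because $\xi^\top S\xi=0$.

The map $T_0$ sends each ray from the origin bijectively onto itself, so it is a diffeomorphism. The Jacobian of $K\circ T_0^{-1}$ has norm at most $1/2$. By the contraction principle, $T=(\mathrm{id}+K\circ T_0^{-1})\circ T_0$ is a diffeomorphism, and it obeys the middle inequalities. Finally, $|K(\xi)|\le\frac12\phi|\xi|$, so $\langle T,\xi\rangle\ge\frac12\phi|\xi|^2\ge\frac13|T||\xi|$. ∎

The next theorem uses the splitting of a vector field into resonant and removable parts, familiar from normal form theory.

**Theorem 4.4.** *Suppose that*
$$
G\ell=N+\mathcal LK,\qquad \mathcal LN=0, \tag{9}
$$
*where $N$ and $K$ are smooth and vanish at $0$, and $N$ is a diffeomorphism of $\mathbb R^r$. Let $\phi\ge2\|D(K\circ N^{-1})\|$ be a radial weight, and put $T=T_0\circ N+K$. Then $F=ST-N$, and $(T,G)$ is dissipative.*

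*Proof.* Lemma 4.3 applies to $\hat T=T_0+K\circ N^{-1}$, so $T=\hat T\circ N$ is a diffeomorphism. Since $DN(\xi)S\xi=SN(\xi)$, the chain rule gives $\mathcal L(T_0\circ N)=(\mathcal LT_0)\circ N=0$. Therefore
$$
F=ST+\mathcal LK-G\ell=ST-N.
$$
Let $v\neq0$ and $w=DN(\xi)v$. Skew-symmetry of $S$ and (8) give
$$
\langle DTv,DFv\rangle=-\langle D\hat T(N)w,w\rangle<0,\qquad \langle T,F\rangle=-\langle\hat T(N),N\rangle\le-\tfrac13|T||N|.
$$
As $|N(\xi)|\to\infty$ when $|\xi|\to\infty$, both (D1) and (D2) hold. ∎

### 4.2. Global interpolation guarantees

We return to the quadratic generator and assume (A1) and (A2). Let $P_\lambda$, $\lambda\in\sigma(S)$, be the orthogonal spectral projectors of $S$. For a real matrix $X$, put
$$
X^\circ=\sum_\lambda P_\lambda XP_\lambda .
$$
This matrix is real and commutes with $S$. It is symmetric positive definite whenever $X$ is. Given $G$, define real matrices $K_1,K_2$ by
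$$
K_1=\sum_{\lambda\ne\lambda'}\frac{P_\lambda GL_1P_{\lambda'}}{\lambda'-\lambda},\qquad K_2(S\oplus S)-SK_2=GL_2. \tag{10}
$$
The second equation has a unique solution by (A2), and $K_1S-SK_1=GL_1-(GL_1)^\circ$. Hence (9) holds with
$$
N(\xi)=(GL_1)^\circ\xi,\qquad K(\xi)=K_1\xi+K_2\xi^{(2)}. \tag{11}
$$
By observability, $v^*(L_1^\top L_1)^\circ v=\sum_\lambda|L_1P_\lambda v|^2>0$ for $v\ne0$. We may therefore choose
$$
G=\big((L_1^\top L_1)^\circ\big)^{-1}L_1^\top, \tag{12}
$$
which gives $(GL_1)^\circ=I$.

**Theorem 4.5.** *Assume (A1) and (A2). Define $G,K_1,K_2$ by (12) and (10). Choose positive numbers $a\ge3\|K_1\|$ and $b\ge6\|K_2\|$, and set*
$$
\phi(\xi)=\sqrt{a^2+b^2|\xi|^2},\qquad T(\xi)=\phi(\xi)\,\xi+K_1\xi+K_2\xi^{(2)}.
$$
*Then (4) takes the form*
$$
DT(\xi)\,\dot\xi=ST(\xi)-\xi+Gu,\qquad y_r=CV_1\xi+CV_2\xi^{(2)}, \tag{13}
$$
*and it has the following properties.*

1. *The mass matrix is invertible on $\mathbb R^r$. The ROM achieves global moment matching and satisfies (7), and the identity is its only invariant map.*

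2. *Let $R>0$ be arbitrary, and put $\phi_R=\sqrt{a^2+b^2R^2}$ and $\gamma_R=1/(9\phi_R)$. If $u=\ell(\omega)$ and $|\omega(0)|,|\xi(0)|,|\xi'(0)|\le R$, then*
$$
d(\xi(t),\xi'(t))\le3e^{-\gamma_Rt}\,d(\xi(0),\xi'(0)). \tag{14}
$$
*With $\kappa=\|V_1\|/a+2\|V_2\|/b$, every FOM solution for this input satisfies*
$$
|x(t)-\Phi(\xi(t))|\le\big|e^{At}\big(x(0)-\Phi(\omega(0))\big)\big|+3\kappa e^{-\gamma_Rt}\,d(\xi(0),\omega(0)). \tag{15}
$$

3. *If (A3) also holds, then (13) is a Petrov–Galerkin projection of the FOM onto the manifold $x=\Phi(\xi)$, with test basis (6).*

*Proof.* We have
$$
\|DK(\xi)\|\le\|K_1\|+2\|K_2\||\xi|\le\tfrac13(a+b|\xi|)\le\tfrac12\phi(\xi).
$$
Theorem 4.4 with $N=\mathrm{id}$ gives (13) and shows that $(T,G)$ is dissipative. Parts 1 and 3 now follow from Lemmas 4.2 and 3.1.

For part 2, write $M=DT(\xi)$. The symmetric matrix $DT_0=\phi I+b^2\xi\xi^\top/\phi$ has its eigenvalues in $[\phi,2\phi]$. Thus $|Mv-\frac32\phi v|\le\phi|v|$, and squaring gives $|Mv|^2\le3\phi\langle Mv,v\rangle$. In the coordinates $z=T(\xi)$ the drift is $f(z)=Sz-T^{-1}(z)$, so
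$$
\operatorname{sym}Df(z)=-\operatorname{sym}M^{-1}\preceq-\frac1{3\phi(\xi)}I. \tag{16}
$$
In particular, $|z(t)-T(\omega(t))|$ does not increase. Since $|\omega(t)|$ is constant, (8) yields
$$
|z(t)|\le|z(0)|+|T(\omega(0))|+|T(\omega(t))|\le\tfrac92R\phi_R. \tag{17}
$$
At every point $z=T(\xi)$ of the ball $|z|\le\frac92R\phi_R$, we have $\phi|\xi|\le2|z|\le9R\phi_R$. Hence
$$
\phi^2\le a^2+b\,\phi|\xi|\le a^2+9bR\phi_R\le a^2+\tfrac92\big(b^2R^2+\phi_R^2\big)\le9\phi_R^2 .
$$
By (16), $\operatorname{sym}Df\preceq-\gamma_RI$ on this convex ball, which contains both solutions. Thus $|z(t)-z'(t)|\le e^{-\gamma_Rt}|z(0)-z'(0)|$, and (8) gives (14).

Finally, $\|D\Phi\,(DT_0)^{-1}\|\le(\|V_1\|+2\|V_2\||\xi|)/\phi\le\kappa$. Hence $|\Phi(\xi)-\Phi(\omega)|\le\kappa\,d(\xi,\omega)$. Combining this with (2), and with (14) for $\xi'=\omega$, proves (15). ∎

> **Algorithm 1: Globally convergent moment matching**
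>
> **Input:** $(A,B,C)$ and $(S,L_1,L_2)$ satisfying (A1) and (A2).
>
> 1. Solve the two Sylvester equations for $V_1,V_2$, and store $CV_1$ and $CV_2$.
> 2. Compute $G$ from (12) and $K_1,K_2$ from (10).
> 3. Choose positive $a\ge3\|K_1\|$ and $b\ge6\|K_2\|$.
>
> **Output:** the ROM (13).

Only Step 1 depends on $n$, and it is the same as in [1]. The test basis is never formed. For fixed $m$, evaluating $\dot\xi$ costs $O(r^3)$ operations, also as in [1].

On bounded sets, the construction even supplies a constant test basis.

**Corollary 4.6.** *Assume (A1)–(A3). For every $R>0$ there is a constant $W$ for which the ROM of [1] has the following property. If $u=\ell(\omega)$ and $|\xi(0)|,|\omega(0)|\le R$, then $\xi(t)$ exists for all $t\geq0$, and $\xi(t)-\omega(t)\to0$ exponentially.*

*Proof.* Keep $G$ and $K$, and choose a radial weight $\phi\ge2\|DK\|$ that equals a constant $a$ on $|\xi|\le10R$. The resulting pair is dissipative by Theorem 4.4. As in (17), $|T(\xi(t))|\le\frac92aR$, so $|\xi(t)|\le9R$ by (8). The solution therefore stays in the region where $T(\xi)=(aI+K_1)\xi+K_2\xi^{(2)}$.

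We have $K_2q=\sum_\eta(\eta I-S)^{-1}GL_2q_\eta$. By Lemma 3.1, the kernel of $[V_1,V_2,B]$ is contained in that of $[aI+K_1,K_2,G]$. Hence some constant $W$ satisfies $W^\top[V_1,V_2,B]=[aI+K_1,K_2,G]$. For this $W$, the matrix $W^\top V_1$ is invertible, and the two ROMs agree on $|\xi|<10R$. Lemma 4.2 completes the proof. ∎

### 4.3. Retaining a prescribed model near the origin

The framework of [1] leaves $W$ free, for instance to impose further interpolation conditions on the linearization. Global convergence is compatible with every stable use of this freedom.

**Theorem 4.7.** *Assume (A1) and (A2). Let $W$ be constant, with $W^\top V_1$ invertible and $A_r$ Hurwitz. Then there is a dissipative pair whose ROM (4) coincides with the ROM (5) for all $\xi$ near $0$ and all $u$. This ROM achieves global moment matching. If (A3) holds, it is a projection whose test space equals the range of $W$ near $0$.*

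*Proof.* We normalize the given model, connect its linear part to that of a model from Theorem 4.4, and traverse the connecting path slowly in $\log|\xi|$.

*Step 1: normalization.* By Lyapunov's theorem, there is an invertible $Y$ such that $H=YA_rY^{-1}$ satisfies $\operatorname{sym}H\prec0$. For skew-symmetric $J$, the matrix $(J-H)Y$ is invertible. Its polar decomposition $(J-H)Y=\Theta(J)\Omega(J)$, with $\Theta$ orthogonal and $\Omega$ symmetric positive definite, is continuous in $J$.

The map $J\mapsto\Theta(J)S\Theta(J)^\top$ sends the compact convex set $\{J=-J^\top:\|J\|\le\|S\|\}$ into itself. By Brouwer's theorem it has a fixed point $J$. For this $J$, the matrix $X=\Theta^\top Y$ satisfies
$$
SX-XA_r=\Theta^\top(J-H)Y=\Omega,\qquad \langle Xv,\Omega v\rangle=-\langle Yv,HYv\rangle>0\quad(v\ne0).
$$
Set $G=XB_r$ and $T^{\rm in}(\xi)=X(\xi+E_r\xi^{(2)})$. This pair defines the same ROM as (5).

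*Step 2: a path of linear parts.* Put $\Lambda(Z)=GL_1+SZ-ZS$. Call $Z$ *admissible* if $\langle Zv,\Lambda(Z)v\rangle>0$ for all $v\ne0$. Step 1 shows that $\Lambda(X)=\Omega$ and that $X$ is admissible. Since $(SX-XS)^\circ=0$, the matrix $(GL_1)^\circ=\Omega^\circ$ is symmetric positive definite. Define $K_1,K_2$ by (10) for this $G$, so that $\Lambda(K_1)=\Omega^\circ$.

For $a>0$, consider the polygonal path
$$
X\ \to\ X+aI\ \to\ K_1+aI\ \to\ K_1+a\Omega^\circ .
$$
The map $\Lambda$ is affine, and it is unchanged when a matrix commuting with $S$ is added to its argument. We check the three segments.

- On the first, $\Lambda=\Omega\succ0$, so every point is admissible.
- On the second, $Z-aI$ is bounded independently of $a$, and $\Lambda$ is a convex combination of $\Omega$ and $\Omega^\circ$.
- On the third, $Z=K_1+a\big((1-s)I+s\Omega^\circ\big)$ with $0\le s\le1$, and $\Lambda=\Omega^\circ$.

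On the last two segments, $\langle Zv,\Lambda(Z)v\rangle\ge(c_1a-c_2)|v|^2$, with $c_1>0$ and $c_2$ independent of $a$. Thus the whole path is admissible for large $a$.

Apply Theorem 4.4 with (11), adding a constant to the weight so that $a=\phi(0)$ is large enough. We obtain a dissipative pair $(T^{\rm out},G)$ with $DT^{\rm out}(0)=K_1+a\Omega^\circ$. Admissibility is an open condition, so there is a smooth admissible path $Z:[0,1]\to\mathbb R^{r\times r}$ from $DT^{\rm in}(0)$ to $DT^{\rm out}(0)$.

*Step 3: gluing.* Write $T^{\rm in}=Z(0)\xi+\rho_0(\xi)$ and $T^{\rm out}=Z(1)\xi+\rho_1(\xi)$, where $\rho_0,\rho_1$ are smooth and $O(|\xi|^2)$. Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $0<\varepsilon<1$, put
$$
\tau(\xi)=\theta\big(\varepsilon\log(|\xi|/\varepsilon)\big),\qquad T(\xi)=Z(\tau)\xi+(1-\tau)\rho_0+\tau\rho_1,
$$
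with $\tau(0)=0$. Then $T$ is smooth, equals $T^{\rm in}$ near $0$, and equals $T^{\rm out}$ for $|\xi|\ge\varepsilon$.

We have $|\xi|\|D\tau\|+|\xi|^2\|D^2\tau\|=O(\varepsilon)$. Uniformly on $|\xi|\le\varepsilon$, it follows that $DT=Z(\tau)+O(\varepsilon)$ and $|\xi|\|D^2T\|=O(\varepsilon)$. Hence $DF=Z(\tau)S-GL_1+O(\varepsilon)$, and
$$
\langle DTv,DFv\rangle=-\langle Z(\tau)v,\Lambda(Z(\tau))v\rangle+O(\varepsilon)|v|^2 .
$$
The path is compact, so (D1) holds on this ball for small $\varepsilon$. Outside the ball, (D1) and (D2) are inherited from $T^{\rm out}$.

By (D1), $DT$ is everywhere invertible. Since $T$ is also proper, Hadamard's global inverse function theorem shows that it is a diffeomorphism. Thus $(T,G)$ is dissipative, and Lemma 4.2 applies. The last assertion follows from (6) with $W_0^\top=X(W^\top V_1)^{-1}W^\top$. ∎

The neighborhood produced by this proof can be very small. The linearization, and every interpolation property it has, is retained exactly.

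### 4.4. Polynomial generators and nonlinear systems

The state equation in (4) does not involve the FOM. This gives the following extension.

**Corollary 4.8.** *Let $S$ be skew-symmetric, and let $\ell$ be a polynomial of any degree with $\ell(0)=0$. Suppose that, for some $G$,*
$$
N(\xi)=\lim_{t\to\infty}\frac1t\int_0^te^{-Ss}G\ell(e^{Ss}\xi)\,ds
$$
*is a diffeomorphism of $\mathbb R^r$. Let $\dot x=g(x,u)$, $y=h(x)$ be a system with continuous $h$, and suppose that $D\Phi(\omega)S\omega=g(\Phi(\omega),\ell(\omega))$ has a $C^1$ solution $\Phi$ on $\mathbb R^r$. Then there is a convergent model of order $r$ with output $y_r=h(\Phi(\xi))$ such that $y_r(t)-h(\Phi(\omega(t)))\to0$ for all generator inputs and all $\xi(0)$.*

*Proof.* Consider the space of polynomial vector fields of degree at most $\deg\ell$ that vanish at $0$. On it, $\mathcal L$ generates the bounded group $K\mapsto e^{-St}K(e^{St}\,\cdot)$. Thus $\mathcal L$ is diagonalizable with imaginary spectrum, and the time average is the projector onto its kernel along its range. This gives (9). Theorem 4.4 and Lemma 4.2 yield a convergent model with $\xi-\omega\to0$. The claim follows because $h\circ\Phi$ is uniformly continuous on bounded sets. ∎

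## 5. Limits on the generator, the test basis and the rate

Throughout this section, $m=1$ and (A1) holds. We write $L_2\xi^{(2)}=\xi^\top Q\xi$ with $Q$ symmetric.

### 5.1. Admissible frequency sets

The following obstruction applies to all models in Definition 2.1, whatever their dynamics or decoder.

**Theorem 5.1.** *Let $(A,B)$ be controllable with $n>r$, and fix $S$ and $L_1$. Global moment matching always requires order at least $r$. Order $r$ suffices for every $L_2$ if and only if (A2) holds.*

*Proof.* By observability, the eigenvalues $\pm i\mu_p$ of $S$ are simple. The functions $w_p=2L_1P_{i\mu_p}\omega$ are complex coordinates on $\mathbb R^r$, with $\dot w_p=i\mu_pw_p$ and $L_1\omega=\operatorname{Re}\sum_pw_p$. The $r+1$ vectors $(\pm i\mu_pI-A)^{-1}B$ and $A^{-1}B$ are linearly independent. This follows by clearing denominators as in Lemma 3.1, since $B,\dots,A^rB$ are independent.

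In particular, $V_1$ has full column rank, so $\Phi$ is injective on a small open ball $\mathcal U$ around $0$. If $\Psi\circ\pi_r=\Phi$, then $\pi_r$ is injective on $\mathcal U$. By invariance of domain, $\hat r\ge r$, and $\pi_r(\mathcal U)$ is open if $\hat r=r$.

Sufficiency of (A2) is Theorem 4.5. For necessity, suppose that $\mu_j+\mu_k=\mu_l$, possibly with $j=k$. Define
$$
N_j=w_j-w_l\bar w_k,\qquad N_k=w_k-w_l\bar w_j,\qquad N_l=w_l-w_jw_k,\qquad \beta=|w_j|^2-|w_l|^2,
$$
and $N_p=w_p$ for all other $p$. Choose $L_2$ so that $\ell=\operatorname{Re}\sum_pN_p+\beta$. Along the generator, $\dot N_p=i\mu_pN_p$ and $\dot\beta=0$. Therefore
$$
\Phi=\operatorname{Re}\sum_p(i\mu_pI-A)^{-1}B\,N_p-A^{-1}B\,\beta ,
$$
and the value of $\Phi$ determines those of $N$ and $\beta$. Shrink $\mathcal U$ so that $|w|\le2|N(w)|$ on it.

Suppose that a model of order $r$ achieves global moment matching. Let $w^*$ have entries $1$ in positions $j,k,l$ and $0$ elsewhere. Both $N$ and $\beta$ vanish at $w^*$, so the trajectories through $w^*$ and $0$ both generate the input $u=0$. Convergence, along times with $e^{St}\to I$, gives $\pi_r(w^*)=\pi_r(0)$.

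Let $w(s)=w^*+se_j$ for small $s>0$. Since $\pi_r(\mathcal U)$ is open, there is $\tilde w(s)\in\mathcal U$ with $\pi_r(\tilde w(s))=\pi_r(w(s))$. These two points have the same value of $\Phi$, and hence of $N$ and $\beta$. Thus
$$
2s+s^2=\beta(w(s))=\beta(\tilde w(s))\le|\tilde w(s)|^2\le4|N(w(s))|^2=O(s^2),
$$
which is impossible as $s\to0$. ∎

**Remark 5.2.** Frequencies in geometric progression with ratio $\vartheta=10^{p/q}$, for positive integers $p,q$, satisfy (A2). This covers logarithmic grids such as those used in [1]. Indeed, a violation would read $1+\vartheta^j=\vartheta^k$ with $0\le j<k$. For $j=0$ this gives $10^{pk}=2^q$, which is false. For $j\ge1$ it would make $1/\vartheta$, and hence $10^{-p}$, an algebraic integer.

### 5.2. Constant test bases

The next theorem shows that Corollary 4.6 does not extend to $R=\infty$ in general.

**Theorem 5.3.** *Let $Q\succ0$, and let $W$ be constant with $W^\top V_1$ invertible. Suppose that $r=2$ or $W^\top V_2=0$. Then the ROM (5) does not achieve global moment matching. If its mass matrix is everywhere invertible and $A_r$ is Hurwitz, it has a nonzero equilibrium for $u=0$.*

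*Proof.* We may assume that $DT$ is everywhere invertible, since otherwise the ROM is not a model on all of $\mathbb R^r$. We may also assume $B_r\ne0$, since otherwise $\dot\xi=S\xi$. We construct a smooth curve $\xi(s)$, on an open interval $\mathcal I\ni0$, with
$$
DT(\xi(s))\,S\xi(s)=sB_r,\qquad \xi(0)=0. \tag{18}
$$
It will satisfy $|\xi(s)|\ge c|s|$ for some $c>0$, and $|\xi(s)|\to\infty$ at both ends of $\mathcal I$.

If $W^\top V_2=0$, take $\xi(s)=sS^{-1}B_r$.

If $r=2$, put $E(\xi)=E_r\xi^{(2)}$. The odd function $\det[v,E(v)]$ vanishes at some unit vector $v$, so $E(v)=c'v$ for a scalar $c'$. Since $DT(tv)v=(1+2tc')v$ never vanishes, $c'=0$. Rotations commute with $S$, so we may take $v=e_2$. Then $E(\xi)=\xi_1^2p+\xi_1\xi_2q$ with $p,q\in\mathbb R^2$.

On the line $\xi_1=0$ we have $\det DT=1+q_1\xi_2$, which forces $q_1=0$. Then $\det DT=(1+2p_1\xi_1)(1+q_2\xi_1)$, which forces $p_1=q_2=0$. Thus $T=(\xi_1,\xi_2+\alpha\xi_1^2)$ for some $\alpha$. Write $S\xi=\mu(\xi_2,-\xi_1)$ and $B_r=\mu(g_1,g_2)$. Then
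$$
\xi(s)=\Big(\frac{-g_2s}{1-2\alpha g_1s},\ g_1s\Big)
$$
has the required properties on its maximal interval around $0$. The first entry is read as zero if $g_2=0$.

By (4) and (18), $\xi(s)$ is an equilibrium for the constant input $u(s)=\ell(\xi(s))-s$, and distinct values of $s$ give distinct points. We have $u(0)=0$. Since $Q\succ0$, we also have $u(s)\to+\infty$ at both ends of $\mathcal I$. Every positive constant input therefore has two equilibria, so the ROM is not convergent.

If $A_r$ is Hurwitz, then $u'(0)=L_1S^{-1}B_r-1=-\det A_r/\det S\ne0$. In that case $u(s)$ takes negative values and has a second zero. ∎

### 5.3. The convergence rate

The rate in (14) decays like $1/R$. This is unavoidable whenever $L_1^\top$ lies in the range of $Q$. That condition holds for every nonsingular $Q$. It also holds for the all-ones weights of [1], where $Q=L_1^\top L_1$.

**Theorem 5.4.** *Suppose that $Qc=L_1^\top$ and $R>2|c|$. Let $\dot\xi=\hat f(\xi,u)$ be any $C^1$ model on $\mathbb R^r$ for which the identity is invariant. Define $d$ by $\phi=\sqrt{a^2+b^2|\xi|^2}$, with any $a>0$ and $b\ge0$. Suppose there are $\Gamma,\gamma>0$ such that, whenever $u=\ell(\omega)$ and $|\omega(0)|,|\xi(0)|,|\xi'(0)|\le R$, the solutions exist for $t\geq 0$ and satisfy*
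$$
d(\xi(t),\xi'(t))\le\Gamma e^{-\gamma t}d(\xi(0),\xi'(0)).
$$
*Then $\gamma\le8\Gamma|Sc|/R$.*

*Proof.* Take a generator trajectory with $|\omega|=R/2$, and put $\tilde\omega=-\omega-c$. Then $|\tilde\omega|<R$. Expanding with $Qc=L_1^\top$ gives $\ell(\tilde\omega)=\ell(\omega)=u$. Invariance of the identity means that $\hat f(\xi,\ell(\xi))=S\xi$ for all $\xi$. Hence
$$
\dot{\tilde\omega}-\hat f(\tilde\omega,u)=-S\omega-S\tilde\omega=Sc .
$$
Thus $\tilde\omega$ solves the reduced equation up to a defect that does not depend on $R$.

Let $\varphi_{t,s}$ be the flow of the model from time $s$ to time $t$ under the input $u$. As in the Alekseev–Gröbner formula,
$$
\frac d{ds}T_0\big(\varphi_{t,s}(\tilde\omega(s))\big)=D(T_0\circ\varphi_{t,s})(\tilde\omega(s))\,Sc .
$$
Apply the hypothesis from time $s$. It bounds the norm of the right-hand side by
$$
\Gamma e^{-\gamma(t-s)}|DT_0(\tilde\omega(s))Sc|\le2\Gamma\phi_R|Sc|\,e^{-\gamma(t-s)}.
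$$
Integration over $[0,t]$ gives $d\big(\tilde\omega(t),\varphi_{t,0}(\tilde\omega(0))\big)\le2\Gamma\phi_R|Sc|/\gamma$. The hypothesis also gives $d\big(\omega(t),\varphi_{t,0}(\tilde\omega(0))\big)\to0$.

On the other hand, $\langle\omega,\tilde\omega\rangle\le0$, so $d(\omega,\tilde\omega)\ge|T_0(\omega)|\ge R\phi_R/4$. Letting $t\to\infty$ in the triangle inequality proves the bound. ∎

## 6. An explicit example

Take $S\xi=(\xi_2,-\xi_1)^\top$ and $\ell(\xi)=\xi_1+|\xi|^2$. The inputs are sinusoids with an offset equal to their squared amplitude. By Theorem 5.3, no constant test basis achieves global moment matching. For instance, $E_r=0$ and $B_r=(g,0)^\top$ with $g>0$ give a Hurwitz $A_r$, but $(0,1/g)^\top$ is then a second equilibrium for $u=0$.

Equations (12) and (10) give $G=(2,0)^\top$, $K_1\xi=-\frac12(\xi_2,\xi_1)^\top$ and $K_2\xi^{(2)}=(0,-2|\xi|^2)^\top$. Here $\|K_1\|=\frac12$ and $\|K_2\|=2\sqrt2$, so we may take $a=2$ and $b=17$:
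$$
T(\xi)=\sqrt{4+289|\xi|^2}\;\xi-\tfrac12\begin{pmatrix}\xi_2\\ \xi_1\end{pmatrix}-\begin{pmatrix}0\\2|\xi|^2\end{pmatrix}.
$$
For every stable FOM, the ROM (13) converges to the correct steady state from every initial state. Its guaranteed rate is $\gamma_R=1/(9\sqrt{4+289R^2})$. By Theorem 5.4, when $R>2$, no model with the identity as an invariant map satisfies (14) with a rate above $24/R$.

## 7. Conclusions and future directions

For stable linear systems and observable sinusoidal generators satisfying (A2), the local moment matching theorem of [1] has a global, exponentially attractive counterpart. It uses the same manifold, the same order and the same online complexity. It is also compatible with any prescribed ROM of [1] whose linearization is Hurwitz.

Several questions remain. Theorem 5.1 characterizes the frequency sets that work for all $L_2$, but it does not decide each individual generator that violates (A2). Theorem 5.3 leaves open constant test bases with $W^\top V_2\ne0$ when $r>2$. Finally, the ROM is stable for all bounded inputs, but we prove accuracy only for generator inputs and, through (7), for inputs close to them.

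## References

1. R. Padhi and S. Gugercin. Beyond linear subspaces: Nonlinear moment matching meets quadratic manifolds. arXiv:2608.19486, 2026.
2. A. C. Antoulas, C. A. Beattie, and S. Gugercin. *Interpolatory Methods for Model Reduction*. SIAM, 2020.
3. V. Andrieu and L. Praly. On the existence of a Kazantzis–Kravaris/Luenberger observer. *SIAM J. Control Optim.*, 45(2):432–456, 2006.
4. A. Astolfi. Model reduction by moment matching for linear and nonlinear systems. *IEEE Trans. Automat. Control*, 55(10):2321–2336, 2010.
5. J. Barnett and C. Farhat. Quadratic approximation manifold for mitigating the Kolmogorov barrier in nonlinear projection-based model order reduction. *J. Comput. Phys.*, 464:111348, 2022.
6. S. Berkane, D. Theodosis, T. Hamel, and D. V. Dimarogonas. State estimation for linear systems with quadratic outputs. arXiv:2312.10684, 2023.
7. L. Brivadis, V. Andrieu, P. Bernard, and U. Serres. Further remarks on KKL observers. *Systems Control Lett.*, 172:105429, 2023.
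8. P. Buchfink, S. Glas, B. Haasdonk, and B. Unger. Model reduction on manifolds: A differential geometric framework. *Physica D*, 468:134299, 2024.
9. M. Cruz Varona, R. Gebhart, J. Suk, and B. Lohmann. Practicable simulation-free model order reduction by nonlinear moment matching. arXiv:1901.10750, 2019.
10. C. Doebeli, A. Astolfi, D. Kalise, A. Moreschini, G. Scarciotti, and J. Simard. A polynomial approximation scheme for nonlinear model reduction by moment matching. arXiv:2412.13371, 2024.
11. C. L. Galimberti, J. Peralez, D. Astolfi, V. Andrieu, and M. Nadri. Learning a contracting KKL-observer with local optimal guarantees. arXiv:2605.13453, 2026.
12. R. Geelen, S. Wright, and K. Willcox. Operator inference for non-intrusive model reduction with quadratic manifolds. *Comput. Methods Appl. Mech. Engrg.*, 403:115717, 2023.
13. S. Glas and H. Mu. Structure-preserving generalized manifold Galerkin reduction for port-Hamiltonian systems. arXiv:2603.08656, 2026.
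14. N. Kazantzis and C. Kravaris. Nonlinear observer design using Lyapunov's auxiliary theorem. *Systems Control Lett.*, 34(5):241–247, 1998.
15. V. Pachy, V. Andrieu, P. Bernard, L. Brivadis, and L. Praly. On the existence of KKL observers with nonlinear contracting dynamics. arXiv:2402.16432, 2024.
16. H. Park, H. Jang, A. Astolfi, H. Shim, and J. G. Lee. Nonlinear moments as equivalence classes: A Lyapunov–Perron approach to the invariance equation. arXiv:2611.28528, 2026.
17. A. Pavlov, A. Pogromsky, N. van de Wouw, and H. Nijmeijer. Convergent dynamics, a tribute to Boris Pavlovich Demidovich. *Systems Control Lett.*, 52:257–261, 2004.
18. M. F. Shakib, G. Scarciotti, A. Y. Pogromsky, A. Pavlov, and N. van de Wouw. Model reduction by moment matching with preservation of global stability for a class of nonlinear models. *Automatica*, 157:111227, 2023.
19. B. Yi, R. Wang, and I. R. Manchester. Reduced-order nonlinear observers via contraction analysis and convex optimization. arXiv:2012.06158, 2020.
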